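# Rounding Fractional Matchings in Graphs at the Aharoni–Haxell Threshold in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

#### Abstract

An edge-colored multigraph has a matching with one edge of every color whenever it has a fractional matching of weight at least 2 on every color. This consequence of Hall's theorem for hypergraphs has been used to bound the integrality gap of the time-indexed LP relaxation for coflow scheduling. Its known proofs are topological, and the known efficient algorithms need weight greater than 3. We give a deterministic local search algorithm that works at weight exactly 2. For $n$ colors, it runs in time $n^{O(\log n)}$ times a polynomial in the input size. For each fixed $\delta>0$, it covers all but $\delta n$ colors in polynomial time. The analysis is elementary. We also show that the existence question is NP-complete when 2 is replaced by any smaller positive constant.

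**Keywords and phrases** hypergraph matching, rainbow matching, LP rounding, local search, coflow scheduling

## 1 Introduction

Coflow scheduling, proposed by Chowdhury and Stoica [6], models the communication in a computer cluster. A demand is an edge of a multigraph, and the demands processed in one round must form a matching. The time-indexed linear programming (LP) relaxation spreads each demand over several rounds. A rounding procedure has to select one of these rounds for every demand without creating a conflict at any node.

Fukunaga [7] observed that this task is a perfect matching problem in a 3-uniform bipartite hypergraph. After duplicating each round, he applied the hypergraph Hall theorem of Aharoni and Haxell [2] and obtained an integrality gap bound of 4. The proof of that theorem uses Sperner's lemma and gives no efficient algorithm. Fukunaga asked for a polynomial-time algorithm in the 3-uniform case, quoting the assessment of Graf and Haxell [8] that algorithmic versions of such results "currently seem out of reach."

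The statement behind this rounding does not involve time. Let $G=(V,E)$ be a loopless multigraph whose edges are partitioned into color classes $E_1,\dots,E_n$. A matching is *rainbow* if its edges have distinct colors, and a rainbow matching is *full* if it uses all colors. Consider the following condition:

$$\text{there is } x\in\mathbb R_{\ge0}^E \text{ with } x(\delta(v))\le 1 \text{ for all } v\in V \text{ and } x(E_i)\ge 2 \text{ for all } i\in[n]. \tag{F}$$

Condition (F) implies that a full rainbow matching exists. For bipartite graphs this follows from [2], and for all graphs it follows from the work of Aharoni, Berger, and Meshulam [1].

The combinatorial argument of Haxell [9] needs the constant 3 in place of 2, and its polynomial-time version by Annamalai [3] needs $3+\epsilon$. The loss comes from the alternating tree itself: it reserves three nodes for a color, although a matching edge uses only two.

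### 1.1 Our contribution

We show that local search can reach the constant 2. Logarithms are to base 2, and $|G|$ denotes the input size.

▶ **Theorem 1.** There is a deterministic algorithm that, given a loopless multigraph with $n$ colors satisfying (F) and an integer $h\in[n]$, finds a rainbow matching that misses fewer than $h$ colors in time $(2n)^{O(\log(2n/h))}\,|G|^{O(1)}$.

Taking $h=1$ gives a full rainbow matching in quasi-polynomial time. The graph need not be bipartite, and its degrees and edge multiplicities are unrestricted. The proof uses no earlier existence theorem. We know of no previous proof that (F) suffices which avoids topology.

Theorem 1 has the following consequences.

- Any rational fractional matching $x$ can be rounded in quasi-polynomial time to a matching with at least $\lfloor x(E_i)/2\rfloor$ edges of every color $i$.
- If the maximum degree is $\Delta\ge1$ and every color has at least $2\Delta$ edges, a full rainbow matching can be found in quasi-polynomial time. The bound $2\Delta$ is best possible [14].
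- A fractional schedule that loads every node by at most $1/2$ in every round can be made integral in quasi-polynomial time, using only assignments in its support.

We also prove that the constant 2 is a sharp threshold: below it, deciding existence is NP-complete.

Theorem 1 does not settle Fukunaga's question completely. The running time for a full rainbow matching is quasi-polynomial. Moreover, for bipartite graphs, (F) is stronger than the Aharoni–Haxell condition, although it is the form in which that condition arises from the LP in [7]. We do not claim a better approximation factor for coflow scheduling.

### 1.2 Organization

Section 2 gives notation and related studies. Section 3 defines the structure maintained by the algorithm, and Section 4 bounds its depth. Section 5 shows how to improve a structure that cannot be extended. Section 6 proves Theorem 1. Section 7 derives the consequences and the hardness result, and Section 8 lists open problems.

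## 2 Preliminary facts and related studies

### 2.1 Hypergraph perfect matching

We write $[n]=\{1,\dots,n\}$ and $x(F)=\sum_{e\in F}x_e$. The set of edges incident to a node $v$ is $\delta(v)$. A *fractional matching* is a vector $x\ge0$ with $x(\delta(v))\le1$ for all $v$.

Turning an edge $uv$ of color $i$ into the hyperedge $\{i,u,v\}$ identifies full rainbow matchings with perfect matchings in 3-uniform bipartite hypergraphs. For $X\subseteq[n]$, let $G_X$ consist of the edges with colors in $X$. Let $\nu$ and $\tau$ denote the matching number and the node cover number. A full rainbow matching exists if $\tau(G_X)>3(|X|-1)$ for all $X$ [9], and also if $\nu(G_X)>2(|X|-1)$ for all $X$ [2]. In the second condition, $\nu$ may be replaced by the fractional matching number [1].

For fixed $\epsilon>0$, Annamalai [3] gave a polynomial-time algorithm under the condition $\tau(G_X)>(3+\epsilon)(|X|-1)$. Graf and Haxell [8] extended his method to independent transversals.

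Several general ideas in our proof come from this literature. The alternating tree and its lexicographic potential are due to Haxell [9], and Asadpour, Feige, and Saberi [4] applied them to LP relaxations. Poláček and Svensson [12] obtained quasi-polynomial running time from logarithmically many layers. Jansen and Rohwedder [10] used dual solutions that decrease geometrically over the layers. What we add is a way to return the third reserved node to the search and to replace it later.

### 2.2 Coflow scheduling

The approximation factors in [7] were improved by Rohwedder and Schnaars [13]. Cherniavskii et al. [5] then obtained 2.77 without release times and 3.17 with release times.

The rounding theorem of [5], applied to blocks of length one, assigns demands to rounds with node load at most 2. By Kőnig's edge coloring theorem, this gives a perfect matching in the particular hypergraph of [7] in polynomial time. That argument needs a bipartite graph and two identical copies of each round. Theorem 1 needs neither.

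## 3 Search structure

### 3.1 Outline

The search arranges colors in levels and gives a color of level $\ell$ the weight $\lambda_\ell=2^{-\ell}$. We analyze it by pricing the nodes so that the prices at the ends of each edge add up to at least the weight of its color. To contradict (F), we may spend $2\lambda_\ell$ for each matched color of level $\ell$.

Most colors enter the search through a path on three nodes, called a link. Usually each of the three nodes can be priced $\lambda_\ell/2$, with another $\lambda_\ell/2$ spent elsewhere. In the remaining case, two nodes of the link take the whole budget. The third node is then left unpriced, and it is replaced when a later level needs it.

### 3.2 Levels

Let $M$ be a rainbow matching that misses at least one color. A *structure of depth $k$* consists of levels $0,\dots,k$. Level $\ell$ is associated with a node set $U_\ell$, where $U_0=V$, and has the following data.

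**Marked nodes.** These form a set $K_\ell\subseteq U_\ell$. We have $K_0=\emptyset$, and the other sets are specified in Section 3.3.

**Colors.** These form a set $X_\ell$ disjoint from $X_0,\dots,X_{\ell-1}$. An edge with a color in $X_\ell$ is an *$\ell$-edge*. The set $X_\ell$ contains the *root colors* of the level. For $\ell=0$, they are the colors missed by $M$. For $\ell\ge1$, they are the colors of the *root edges*, which are the edges of $M$ that meet $K_\ell$ and whose colors are not in an earlier level. If there is no root color, then $X_\ell=\emptyset$.

**Links.** A *link* is a path $abc$ of two $\ell$-edges on three nodes of $U_\ell\setminus K_\ell$. We regard it as joining the colors of its two edges. We require the following.

- After the root colors are identified into one point, the *root*, the links form a spanning tree on $X_\ell$.
- In each link, the edge whose color is farther from the root belongs to $M$.
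- A link shares no node with any other edge of $M$ or with any other link of any level.

Each link is *closed* or *open*. In an open link, one edge is the *core* and the other is the *wing*. The node of the wing outside the core is the *tip*.

**Anchors.** These form a set $S_\ell\subseteq U_\ell\setminus K_\ell$ of tips of links of earlier levels.

The set $U_{\ell+1}$ is obtained from $U_\ell$ by deleting $K_\ell$, $S_\ell$, the nodes of the root edges, and all nodes of the level-$\ell$ links except their tips.

**Guards.** Each anchor $s\in S_\ell$ has one *guard*, of level $\ell$. It is placed on a node $u\in U_{\ell+1}$ that is joined to $s$ by an $\ell$-edge and lies on no link of levels $0,\dots,\ell$. A node may carry several guards.

A *pendant* of a level-$\ell$ link is an $\ell$-edge from a node of the link outside $U_{\ell+1}$ to a node of $U_{\ell+1}$, called its *outer node*. The *options* of an open link are the outer nodes of its pendants. The *options* of a level-$\ell$ guard are the nodes joined to its anchor by $\ell$-edges.

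Let $a$ be the tip of a link with core $bc$. A *witness pair* for $a$ consists of distinct nodes $b',c'$ such that $bb'$ and $cc'$ are pendants. A set $W\subseteq U_{\ell+1}$ is *grounded* if it has a linear order in which each level-$\ell$ tip in $W$ is preceded by both nodes of one of its witness pairs. We require:

**(G)** The set $U_{\ell+1}$ is grounded, and no closed link of level $\ell$ has two disjoint pendants at the two ends of one of its edges.

Requirement (G) can always be met by the following *opening procedure*. First declare all links of the level closed. While a closed link has disjoint pendants at the ends of one of its edges, open it with that edge as its core, which adds its tip to $U_{\ell+1}$.

For $W\subseteq U_{\ell+1}$, define $\operatorname{gr}(W)$ as follows. Start with the nodes of $W$ that are not level-$\ell$ tips. Repeatedly add a tip in $W$ that has a witness pair in the current set. The result is grounded and contains every grounded subset of $W$.

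### 3.3 Marking rules

A node is *occupied* if it lies on a link or on an edge of $M$. Its *load* is the number of its guards, plus one if it is occupied. A node of load zero is *empty*. At most $3n$ nodes are occupied. Anchors are distinct tips, so there are at most $n$ guards. The total load is therefore at most $4n$.

Two distinct nodes of $U_{\ell+1}$ form a *bridge* of level $\ell$ in either of the following cases:

- they are joined by an $\ell$-edge;
- they are the outer nodes of pendants at $a$ and at $c$ of a closed level-$\ell$ link $abc$.

The *hot set* of level $\ell$ is the smallest set that contains both nodes of every such bridge and, whenever it contains the tip of a level-$\ell$ link, contains all options of that link.

For $r\ge1$, let $K_r$ be the smallest set that contains the following nodes of $U_r$.

- **(M1)** The hot nodes of level $r-1$.
- **(M2)** The options of every link whose tip is in $K_{r-1}\cup S_{r-1}$.
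- **(M3)** The options of every guard on an unoccupied node of $K_{r-1}$ with at least two guards.
- **(M4)** The options of the guard on an unoccupied node of $K_r$ with exactly one guard.

In a structure of depth $k$, the sets $K_1,\dots,K_k$ must be given by these rules and must contain no empty node. The rules also define $K_{k+1}$, which may contain empty nodes.

If $K_{k+1}$ has no empty node, we can *extend* the structure by a level that has only its root colors, with no links or anchors. Conversely, *cutting at $\ell$* deletes the levels after $\ell$ and keeps $M$. The deleted links and guards avoid $K_0,\dots,K_{\ell+1}$ and $S_0,\dots,S_\ell$. Cutting therefore leaves a valid structure and does not change these sets or their loads.

## 4 Bound on the depth

This section contains the only use of (F).

▶ **Lemma 2.** Suppose that (F) holds and $M$ misses $h$ colors. Then every structure has depth at most $\log(2n/h)$.

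**Proof.** Let the depth be $k\ge1$. We define node prices $\pi$, starting from zero. For each level $\ell<k$, do the following.

1. Give $\lambda_\ell$ to each node of each root edge.
2. Give $\lambda_\ell$ to each core node of each open link.
3. Give $\lambda_{\ell+1}$ to each node of each closed link $abc$, and an extra $\lambda_{\ell+1}$ to one node chosen as follows. If the link has disjoint pendants at $a$ and $c$, choose $b$. Otherwise, by (G), it has no two disjoint pendants. Its pendants form a bipartite graph, so some node meets all of them. Choose that node.
4. Transfer $\lambda_\ell$ to each $v\in K_\ell\cup S_\ell$ that is not on a root edge. Such a node is either a tip or an unoccupied node with a guard.
   - If $v$ is a tip, the two core nodes of its link pay $\lambda_{\ell+1}$ each.
   - If $v$ is unoccupied and has at least two guards, the anchors of two of them pay $\lambda_{\ell+1}$ each.
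   - Otherwise, the anchor of its only guard pays $\lambda_\ell$.

Finally, give $\lambda_k$ to each node of $K_k$.

Only core nodes and anchors pay, and these are never marked. Each pays at most once, because the sets $K_\ell\cup S_\ell$ are disjoint. The tips and guards of level $\ell$ lie in $U_{\ell+1}$. Together with (M2)–(M4), this gives the following.

**(A)** If a core node or anchor $u$ of level $\ell$ pays $\lambda_r$, then $\ell<r\le k$, and every node joined to $u$ by an $\ell$-edge lies outside $U_r\setminus K_r$.

Consequently, every node of $U_\ell\setminus U_{\ell+1}$ with $\ell<k$ has final price at least $\lambda_{\ell+1}$. Every node of $K_r$ has price at least $\lambda_r$. Hence $\pi\ge0$, and we obtain the following.

**(B)** For $r\le k$, every node outside $U_r\setminus K_r$ has price at least $\lambda_r$.

We claim that $\pi(u)+\pi(v)\ge\lambda_\ell$ for every $\ell$-edge $uv$ with $\ell<k$. This is immediate if an end lies outside $U_\ell\setminus K_\ell$ or on a root edge of level $\ell$. If $u$ is a core node or anchor of level $\ell$, then it received $\lambda_\ell$. By (A) and (B), $\pi(v)$ is at least the amount that $u$ paid, so the claim holds again.

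In the remaining case, each end lies on a closed level-$\ell$ link or in $U_{\ell+1}$.

- If both ends lie on closed links, each has price at least $\lambda_{\ell+1}$.
- If both lie in $U_{\ell+1}$, they form a bridge, so both belong to $K_{\ell+1}$.
- Otherwise, $uv$ is a pendant of a closed link $abc$. If it meets the node chosen in Step 3, we are done. If not, it is a pendant at $a$ or $c$, and the link has disjoint pendants $aa'$ and $cc'$. By symmetry, let it be $av$. Then $v=c'$ or $\{v,c'\}$ is a bridge. In both cases $v\in K_{\ell+1}$.

This proves the claim.

Each matched color of level $\ell$ corresponds to exactly one root edge or link, on which we spent $2\lambda_\ell$. Transfers do not change the total price. With $\Lambda=\sum_{\ell<k}\lambda_\ell|X_\ell|$, condition (F) and the claim give

$$2\Lambda\le\sum_{uv\in E}x_{uv}\bigl(\pi(u)+\pi(v)\bigr)\le\sum_{v\in V}\pi(v)=2\Lambda-2h+2^{-k}|K_k|.$$

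Since $K_k$ has no empty node, $|K_k|\le4n$. Thus $2^k\le2n/h$. ◀

## 5 Improving a structure

This section shows that an empty node in $K_{k+1}$ always leads to progress.

### 5.1 Signature and basic steps

The *signature* of a structure of depth $k$ lists the tuples

$$\bigl(|K_\ell|,\ -\operatorname{load}(K_\ell),\ \#\text{links of level }\ell,\ |S_\ell|,\ -\#\text{open links of level }\ell\bigr)$$

for $\ell=0,\dots,k$, followed by $(|K_{k+1}|,-\operatorname{load}(K_{k+1}))$. Signatures are compared lexicographically, with a proper prefix counted as smaller. Extending a structure thus increases its signature.

An *improvement* produces either a larger rainbow matching, or a rainbow matching with the same colors and a structure of larger signature.

The rules for $K_r$ depend only on $U_r$, on the hot set of level $r-1$, and on the occupants and guards of the nodes in $K_{r-1}\cup S_{r-1}\cup K_r$. Rule (M4) is not triggered by an occupied node or by a node with at least two guards. This gives the following observation.

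**(D)** Suppose that a modification keeps levels $0,\dots,s-1$ valid, with the same tuples. Suppose also that the data determining $K_s$ change only in that some nodes of $K_s$ cease to be occupied, or lose one of at least two guards. Then cutting at $s-1$ is an improvement.

Indeed, either $K_s$ grows, or it stays the same and its load decreases.

A node is *$\ell$-free* if it lies in $U_\ell\setminus K_\ell$, is unoccupied, and has no guard of level $\ell$ or later. We will change links of level $\ell$ by taking in $\ell$-free nodes. This does not affect the earlier levels, $K_\ell$, or the anchors and guards of level $\ell$. It may temporarily violate (G) at level $\ell$ and the requirements on later levels. During these changes, $U_{\ell+1}$ denotes the original set.

The next two lemmas also hold in such intermediate states, because they discard or rebuild the affected data.

▶ **Lemma 3.** Let $N$ be a matching consisting of one edge of each non-root color of $X_\ell$ and one edge of a root color of $X_\ell$. Suppose that each node of $N$ lies on a level-$\ell$ link or is an unoccupied node of $U_\ell\setminus K_\ell$. Then there is an improvement.

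**Proof.** Remove from $M$ the edges whose colors occur in $N$, and add $N$. The result is a rainbow matching, and it is larger if $\ell=0$.

If $\ell\ge1$, one root edge has been removed, so a node of $K_\ell$ ceases to be occupied. The new edges avoid $K_0,\dots,K_\ell$ and all earlier links. Hence (D) applies with $s=\ell$. ◀

We obtain such matchings as follows. Given a point $t$ in a tree of links, select from each link the edge whose color is farther from $t$. This yields one edge for each point other than $t$. We call this *orienting the tree at $t$*.

▶ **Lemma 4.** Let $pq$ be an $\ell$-edge such that $p$ is $\ell$-free and $q\in U_{\ell+1}$ lies on no level-$\ell$ link. Then there is an improvement.

**Proof.** Cut at $\ell$. There are three cases.

*Case 1: $q$ is unoccupied.* Orient the tree at the color of $pq$, add $pq$, and apply Lemma 3.

*Case 2: $q$ lies on an edge $qq'\in M$ whose color is in no level.* This edge is not a root edge, so it avoids $K_0,\dots,K_\ell$. It also avoids all links and root edges, and hence lies in $U_\ell\setminus K_\ell$. Add its color to $X_\ell$ and add the link $pqq'$. Delete the anchors and guards of level $\ell$, and run the opening procedure. The number of links increases.

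*Case 3: neither case applies.* Since $q\in U_{\ell+1}$, it is a tip of an earlier level and is not in $K_\ell\cup S_\ell$. Add $q$ to $S_\ell$, place its guard on $p$, and run the opening procedure. The number of links is unchanged, and $|S_\ell|$ increases.

In Cases 2 and 3, the preceding entries of the signature are unchanged. ◀

### 5.2 Moves within one level

All links and tips in this subsection belong to a fixed level $\ell$.

▶ **Lemma 5.** Let $abc$ be a link, let $p$ be $\ell$-free, and let $g$ be an $\ell$-edge.

1. If $g=pb$, then $g$ can replace one of $ab$ and $bc$ in the link.
2. If $g=pc$, then $g$ can replace $ab$, or there is an improvement.

After a replacement, $M$ can be updated to cover the same colors, and the node that left the link is $\ell$-free.

**Proof.** Deleting the link splits the tree into two components. One contains the color of $ab$, and the other contains the color of $bc$. If the color of $g$ lies in the first, replace $ab$ by $g$. If it lies in the second and $g=pb$, replace $bc$ by $g$. In both cases the links again form a spanning tree, and we update $M$ by orienting it at the root. The node that left had no guard of level $\ell$ or later, because it lay on a level-$\ell$ link.

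In the remaining case, $g=pc$ and $ab$ are disjoint and their colors lie in different components. Orient the two components at these colors, add both edges, and apply Lemma 3. ◀

When the wing of an open link is replaced, we keep its core and say that its *tip moves* to $p$. This does not change the options of the link. When the core is replaced, we regard the link as closed.

Below, $W$ always denotes a subset of $U_{\ell+1}$ that contains no node of a currently closed link. An order of $W$ is *descending* if, for each tip $a\in W$, the core node that is not on the wing has a pendant to a node of $W$ preceding $a$. An order that shows $W$ to be grounded is descending. Every prefix of a descending order is descending.

▶ **Lemma 6.** Suppose that $W$ has a descending order. Let $pq$ be an $\ell$-edge with $q\in W$, where $p\notin W$ is $\ell$-free. Then there is an improvement.

**Proof.** We use induction on the position of $q$. If $q$ is not a tip, apply Lemma 4.

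Otherwise, let $qbc$ be its link, and let $cc'$ be a pendant with $c'$ preceding $q$. By Lemma 5, either there is an improvement, or $pq$ replaces the core $bc$ and $c$ becomes $\ell$-free. The prefix of $W$ that ends at $c'$ is unaffected. Apply the induction hypothesis to this prefix and the edge $cc'$. ◀

▶ **Lemma 7.** Let $W$ be grounded.

1. Suppose that a link with its tip in $W$ has an $\ell$-free option $p\notin W$. Then its tip can move to $p$, or there is an improvement.
2. Let $p\in W$ be $\ell$-free, and put $W^0=\operatorname{gr}(W\setminus\{p\})$. There is an order of $W$, beginning with $W^0$ and then $p$, with the following property. For every $q\in W\setminus W^0$, there is a sequence $p=v_0<v_1<\dots<v_t=q$ such that, unless an improvement is found, the tip at $v_i$ can move to $v_{i-1}$ for $i=1,\d,t$ in turn. After the $i$-th move, $v_i$ is $\ell$-free and the order is descending.

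**Proof.** For part 1, let the link be $abc$ with tip $a$, and apply Lemma 5 to the pendant ending at $p$. The only outcome not covered by the statement is that the core is replaced. Then $c$ is $\ell$-free, and its witness $c'$ precedes $a$. Lemma 6 applies to $cc'$ and the prefix ending at $c'$.

For part 2, list $W^0$ in an order that grounds it, then $p$, and then the remaining nodes in their original order. This order grounds $W$. Fix a preceding witness pair for each tip. Every node after $p$ is a tip, and its later witness is not in $W^0$, since otherwise the tip would belong to $W^0$. Starting at $q$ and repeatedly passing to the *later* witness, we therefore reach $p$. This defines the sequence.

At step $i$, apply Lemma 5 to the witness pendant ending at $v_{i-1}$. Unless there is an improvement, one of the following happens.

- The wing is replaced. The core node not on the new wing is joined to the other witness, which precedes the new tip $v_{i-1}$. The order remains descending.
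- The core is replaced. The freed core node is joined to the other witness, which precedes $v_{i-1}$. The prefix ending at that witness avoids the modified link, so Lemma 6 gives an improvement. ◀

▶ **Lemma 8.** If a hot node of level $\ell$ is $\ell$-free, then there is an improvement.

**Proof.** We prove the following statement by induction on $d$. Let $W$ be grounded and contain a bridge. Let $w_0,\dots,w_d$ be distinct nodes of $W$ such that $w_0$ belongs to the bridge, each $w_i$ with $i\ge1$ is an option of the link with tip $w_{i-1}$, and $p=w_d$ is $\ell$-free. Then there is an improvement. The lemma is the case $W=U_{\ell+1}$.

Take $W^0$ and the order from Lemma 7(2).

First suppose that the bridge is not contained in $W^0$. This includes the case $d=0$. Write the bridge as $\{q,q'\}$ with $q'<q$. By Lemma 7(2), we may assume that $q$ is $\ell$-free and the order is descending. If $qq'$ is an $\ell$-edge, apply Lemma 6 to the prefix ending at $q'$.

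Otherwise, some closed link $abc$ has pendants $aq$ and $cq'$. Applying Lemma 5 to $aq$ gives an improvement or frees $c$. In the latter case, apply Lemma 6 to $cq'$ and the same prefix.

Now suppose that the bridge is contained in $W^0$. Let $i\ge1$ be the first index with $w_i\notin W^0$. Use Lemma 7(2) to make $w_i$ $\ell$-free. This does not move any tip in $W^0$. Then apply Lemma 7(1) to $W^0$ to move the tip at $w_{i-1}$ to $w_i$.

Unless an improvement has been found, $w_{i-1}$ is now $\ell$-free. The set $W^0$ is still grounded, since the only change in it is that $w_{i-1}$ is no longer a tip. Apply the induction hypothesis to $W^0$ and $w_0,\dots,w_{i-1}$. ◀

### 5.3 Moves across levels

We next show how an empty node is handed to a link of an earlier level.

▶ **Lemma 9.** Consider a structure of depth $r-1$. Suppose that an empty node $p\in U_r$ is an option of an open link of level $\ell\le r-2$ whose tip is not in $U_r$. Then there is an improvement.

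**Proof.** The node $p$ is $\ell$-free. Put $W=U_{\ell+1}$ and $W^0=\operatorname{gr}(W\setminus\{p\})$. If the given tip lies in $W^0$, move it to $p$ by Lemma 7(1), applied to $W^0$. Otherwise, apply Lemma 7(2) with this tip as $q$, and stop as soon as a node outside $U_r$ has been vacated.

We may assume that no improvement was found. Then exactly one node $z\notin U_r$ has been vacated, and all other old and new positions of the moved tips lie in $U_r$. No core or closed link has changed, so the sets $U_t$ and all bridges are unchanged.

The hot set $H$ of level $\ell$ is contained in $K_{\ell+1}$, so $p\notin H$. A link with an option outside $H$ has its tip outside $H$. Thus none of the moves involved a node of $H$, and all hot sets are unchanged. Moreover, $H$ contains the witnesses of its level-$\ell$ tips, so it is still grounded. There are two cases.

*Case 1: $W$ is no longer grounded.* Cut at $\ell$, and close every level-$\ell$ link whose tip is outside $\operatorname{gr}(W)$. The new set $U_{\ell+1}$ is $\operatorname{gr}(W)$, which is grounded.

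We check the rest of (G). A previously closed link has only lost pendants. A newly closed link has no disjoint pendants at the ends of its former core, by the definition of $\operatorname{gr}(W)$. Its former tip is not hot, because $H\subseteq\operatorname{gr}(W)$. That node therefore has no $\ell$-edge to $W$, and the link has no pendant there.

Hence (G) holds. The number of open links of level $\ell$ has decreased, and the preceding signature entries are unchanged. This is an improvement.

*Case 2: $W$ is still grounded.* Since $z$ was a level-$\ell$ tip outside $U_r$, we have $z\in K_s\cup S_s$ for some $s$ with $\ell<s<r$. No other marked node or anchor of levels $0,\dots,r-1$ was affected. In particular, the levels before $s$ remain valid.

If $z\in K_s$, apply (D). If $z\in S_s$, let $u$ be the node carrying its guard. The node $z$ is $s$-free, $zu$ is an $s$-edge, and $u\in U_{s+1}$ lies on no link of levels $0,\dots,s$. Thus Case 1 or Case 2 in the proof of Lemma 4 applies at level $s$. Both discard $S_s$ and give an improvement. ◀

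▶ **Lemma 10.** If a structure has depth $r-1$ and $K_r$ contains an empty node, then an improvement can be found in polynomial time.

**Proof.** Let $p\in K_r$ be empty. We use induction on the minimum number of applications of (M4) needed to put $p$ into $K_r$.

- If (M1) marks $p$, apply Lemma 8.
- If (M2) marks $p$, then the tip concerned lies in $K_{r-1}\cup S_{r-1}$. It is outside $U_r$, and its link has level at most $r-2$. Apply Lemma 9.
- If (M3) marks $p$, move the corresponding guard to $p$. This is a valid position, since $p\in U_r$ is empty and is an option of the guard. Apply (D) with $s=r-1$.
- Otherwise, $p$ is an option of the only guard on an unoccupied node $u\in K_r$ that needs fewer applications of (M4). Move that guard to $p$. The structure remains valid, and the tuples of its levels are unchanged. The node $u$ is now empty, and its shortest derivation in $K_r$ is unaffected. Continue with $u$.

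Every resulting improvement enlarges $M$ or increases the tuple of a level before $r$, leaving the preceding entries unchanged. It is therefore also an improvement over the initial structure. All proofs in this section are constructive and use polynomially many replacements and graph searches. ◀

## 6 Algorithm

**Algorithm 1** Rainbow Matching Algorithm.

```
1  M := ∅
2  while M misses at least h colors do
3      start with the structure of depth 0 that has no links
4      repeat
5          let k be the current depth, and compute K_{k+1}
6          if K_{k+1} has no empty node then extend the structure
7          else apply Lemma 10
8      until M has become larger
9  output M
```

**Proof of Theorem 1.** The outer loop runs at most $n$ times. Each iteration of the inner loop takes polynomial time and, except for the last, strictly increases the signature.

By Lemma 2, the depth never exceeds $\log(2n/h)$. A signature therefore has $O(\log(2n/h))$ entries. The entry $|K_{k+1}|$ is at most $|V|$, and every other entry is an integer of absolute value at most $4n$. Hence there are at most $(|V|+1)(2n)^{O(\log(2n/h))}$ signatures, which gives the stated running time. ◀

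▶ **Remark.** The algorithm never uses the vector $x$. On an arbitrary input, we can stop it when the depth exceeds $\log(2n/h)$. The weights and prices in the proof of Lemma 2 then certify that (F) is infeasible.

## 7 Consequences and sharpness

▶ **Corollary 11.** Given an edge-colored loopless multigraph and a rational fractional matching $x$, a matching with at least $\lfloor x(E_i)/2\rfloor$ edges of each color $i$ can be found in deterministic quasi-polynomial time.

**Proof.** Let $k_i=\lfloor x(E_i)/2\rfloor$, and discard the colors with $k_i=0$. Replace color $i$ by $k_i$ new colors, each having a parallel copy of every $e\in E_i$ with weight $x_e/k_i$. The new instance satisfies (F) and has at most $|V|/4$ colors. Apply Theorem 1 with $h=1$. ◀

Taking $x_e=1/\Delta$ gives the statement about color classes of size at least $2\Delta$.

For scheduling, suppose that each unit demand has an explicit list of alternatives. An alternative consists of two distinct nodes and a round. Such lists can express release times, deadlines, and a choice among several senders. A *fractional schedule* distributes one unit over the list of each demand.

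▶ **Corollary 12.** Given a rational fractional schedule, the following can be computed in deterministic quasi-polynomial time.

1. If every node has load at most $1/2$ in every round, an integer schedule that uses only alternatives in the support.
2. If every node has load at most $1$ in every round, an integer schedule in which each demand takes an alternative $(uv,t)$ in the support and is processed on $uv$ in round $2t-1$ or $2t$.

**Proof.** Create a node for each pair of an original node and a round, and a color for each demand. For part 1, double the fractional schedule. For part 2, copy the assignment in round $t$ to rounds $2t-1$ and $2t$. Both constructions satisfy (F), so Theorem 1 applies. ◀

Part 2 uses the construction of Fukunaga [7, Section 4.2], here without requiring bipartiteness. Finally, we show that the constant in (F) cannot be reduced.

▶ **Theorem 13.** Fix $\epsilon\in(0,1)$. It is NP-complete to decide whether an edge-colored bipartite multigraph has a full rainbow matching, even when a fractional matching with $x(E_i)\ge2-\epsilon$ for all $i$ is given.

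**Proof.** Membership in NP is clear. Take an instance of 3-dimensional matching [11], and regard each triple $(i,u,v)$ as an edge $uv$ of color $i$ and weight zero. Put $q=\lceil2/\epsilon\rceil$.

For each original color $i$, add $q$ disjoint 4-cycles on new nodes. In each cycle, give one pair of opposite edges color $i$ and weight $1/q$ each. Give the other pair a new color, used only in that cycle, and weight $1-1/q$ each. This is a fractional matching. Each original color has weight 2, and each new color has weight at least $2-\epsilon$.

A full rainbow matching must use an edge of the new color in every cycle. That edge meets both edges of the original color in the cycle. Thus a full rainbow matching exists exactly when the original instance has a solution. ◀

## 8 Conclusion

We gave a local search algorithm that finds a full rainbow matching in quasi-polynomial time whenever some fractional matching has weight at least 2 on every color. For each fixed $\delta>0$, it covers all but $\delta n$ colors in polynomial time.

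Three questions remain. The first is whether a full rainbow matching can be found under (F) in polynomial time. The second is whether (F) can be replaced by the Aharoni–Haxell condition $\nu(G_X)>2(|X|-1)$. Our certificate gives different weights to different levels, and it need not identify a set $X$ that violates this condition. The third is whether a similar algorithm exists for colored hyperedges of size $r\ge3$, where weight $r$ on every color suffices for existence [1].
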